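# The Regret–Violation Frontier of Byzantine-Resilient Decentralized Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which combinations of dynamic regret and accumulative constraint violation are attainable in decentralized online resource allocation under Byzantine attacks. We consider an arbitrary known network in which Byzantine agents and compromised links affect at most $b$ links, while the benign subgraph stays connected. For every regret rate, we characterize the smallest violation rate by an explicit cut parameter of the network, up to universal constant factors in $b$ and in the two rates. The lower bound covers randomized algorithms with unlimited communication, and a deterministic primal-dual algorithm matches it in every dimension. The resulting frontier can fall abruptly. On every bounded-degree expander with $M$ agents, at most $f$ of them Byzantine, regret $O(fT)$ permits violation $\Theta(fT)$ over $T$ periods. Lowering the regret by a large enough constant factor raises the optimal violation to order $\min\{M,e^{\Theta(f)}\}T$.

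## I. INTRODUCTION

In decentralized online resource allocation, agents must jointly meet a time-varying demand at low cost, although each sees only its own costs and talks only to its neighbors. Economic dispatch in power grids is the standard example. Without attacks, primal-dual algorithms make both the dynamic regret and the accumulative constraint violation sublinear in the horizon $T$, provided that the optimal allocation drifts slowly [2], [3]. These algorithms coordinate through a dual variable, or price, which Byzantine agents can falsify.

The work of [4] protects an offline primal-dual method that uses a server, and the work of [5] treats the offline decentralized problem. Wang, Ling, Wai and Tian [1] take up the online problem. They combine robust aggregation with adaptive clipping [6] and prove linear upper bounds on both metrics. Their analysis requires the contraction constant of the aggregation rule to be $O(1/H)$, where $H$ is the number of benign agents.

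The authors of [1] argue that linear growth is inevitable, drawing on results for consensus problems. The work of [7] shows linear regret for online gradient descent with a class of robust aggregation rules, and the work of [8] gives tight error bounds for first-order stochastic methods. Both concern server-based methods without a resource constraint. The work of [9] bounds the breakdown point of gossip on worst-case graphs. To our knowledge, no lower bound over all algorithms has been published for the problem of [1]. Such a bound cannot concern regret alone, since agents that ignore the demand have sublinear regret under every attack. The question is which *pairs* of regret and violation a given network permits.

The closest theory for sparse networks is almost-everywhere agreement [10], [11], in which a few benign nodes are given up so that the rest can communicate. The work of [12] treats faulty links, and the work of [13] constructs constant-degree networks with efficient protocols. This theory counts all lost nodes alike. In resource allocation, an agent that follows a false price can cause regret, whereas an agent that declines to follow any price need cause only violation. We show that reducing the first group can enlarge the second exponentially. Our contributions are as follows.

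**C1)** For every network and every regret rate, we give lower and upper bounds on the violation rate. They agree up to universal constant factors in the two rates and in the number of attacked links. The algorithm needs no local majority, spectral condition or Slater condition.

**C2)** In the attack model of [1], where only agents are corrupted, we prove an exponential jump on every bounded-degree expander. Once a large enough multiple of $\log M$ Byzantine agents must be tolerated, sublinear regret forces a violation of the same order as ignoring the demand. Regret $O(T\log M)$ is enough to reduce this violation to $O(T\log M)$.

We use several classical ideas: simulation on covering graphs [14], switching in signed graphs [15], pruning and decoding by consistent fault hypotheses [10], [11], [16], Byzantine agreement [17], and dispute control [18]. The new ingredients are the cut parameter (4) and the two arguments that tie it to regret, Lemmas 4 and 8.

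**Paper Organization:** Section II states the problem, and Section III defines the cut parameters. Section IV presents the algorithm. Section V gives the general bounds, and Section VI treats expanders and tori. Section VII concludes. Proofs are in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean norm. $\Pi_\Omega$ is the projection onto $\Omega$, and $\Pi_\Lambda$ is the projection onto the centered ball of radius $\Lambda$. For a set $U$ of agents, $\partial U$ is the set of links with exactly one end in $U$. We call $U$ connected if it induces a connected subgraph. The symbol $\triangle$ denotes symmetric difference.

## II. PROBLEM STATEMENT

The network is an undirected, connected graph $\mathcal G(\mathcal M,\mathcal E)$ with $M\ge4$ agents. Agent $i$ has a private constraint set $\Omega_i\subset\mathbb R^d$. In period $t$, it chooses $P_i^t\in\Omega_i$ and then observes its cost function $C_i^t$ and the average demand $D^t$. It also exchanges one message with each neighbor. An algorithm may depend on $\mathcal G$, $T$ and the attack budget. It may be randomized, and its messages may have any size.

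An attack fixes a *benign subgraph* $\mathcal G_{\mathcal H}(\mathcal H,\mathcal E_{\mathcal H})$ of $\mathcal G$, unknown to the agents. The agents outside $\mathcal H$ are Byzantine. A link is *attacked* if it has an end in $\mathcal H$ but does not belong to $\mathcal E_{\mathcal H}$. The adversary reads the messages sent over attacked links and decides what these links deliver. The model of [1] is the case in which $\mathcal G_{\mathcal H}$ is an induced subgraph. In that case, $f$ Byzantine agents of degree at most $\Delta$ attack at most $\Delta f$ links.

As in [1], the benchmark is an instantaneous optimal solution for the benign agents,
$$
(P_i^{t*})_{i\in\mathcal H}\in\arg\min\Big\{\sum_{i\in\mathcal H}C_i^t(P_i):\ P_i\in\Omega_i,\ \sum_{i\in\mathcal H}(P_i-D^t)=0\Big\}. \tag{1}
$$
The dynamic regret and the accumulative constraint violation are
$$
R^T_{\mathcal H}=\sum_{t=1}^T\sum_{i\in\mathcal H}\big[C_i^t(P_i^t)-C_i^t(P_i^{t*})\big],\qquad
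V^T_{\mathcal H}=\Big\|\sum_{t=1}^T\sum_{i\in\mathcal H}(P_i^t-D^t)\Big\|. \tag{2}
$$
The violation in [1] equals $V^T_{\mathcal H}/|\mathcal H|$.

## III. VULNERABILITY OF A NETWORK

### A. Why Regret and Violation Conflict

Suppose that the true price is high, and that one attacked link $e$ relays the traffic of a simulated network in which the price is zero. Consider a small region $Q$ with $e\in\partial Q$. Its agents hear "zero" through $e$ and "high" through the other boundary links. They would hear the same if the true price were zero, $e$ were sound, and the other boundary links were attacked. The benign subgraph can be connected in both situations.

If the agents of $Q$ produce, they cause regret in the second situation. If they do not, they cause violation in the first. A regret guarantee therefore limits production in every such region. The resulting violation depends on the union of all these regions, which can be far larger than any one of them.

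### B. Cut Parameters

For an integer $k\ge1$, let
$$
I_k=\max\{|U|:\ |U|\le M/2,\ |\partial U|\le k\}. \tag{3}
$$
A *$k$-pocket* is a set $Q$ of agents with $|Q|\le M/2$ and $2\le|\partial Q|\le k$, such that both $Q$ and $\mathcal M\setminus Q$ are connected. It *touches* a link set $Z$ if $\partial Q\cap Z\ne\emptyset$. For $r\ge0$, define
$$
J_k(Z,r)=\min\Big\{|L|:\ L\subseteq\mathcal M,\ \ |Q\setminus L|\le\frac rk|\partial Q|\ \text{ for all $k$-pockets $Q$ touching $Z$}\Big\}, \tag{4}
$$
$$
\Psi_k(r)=I_k+\max_{|Z|\le k}J_k(Z,r). \tag{5}
$$
Here $Z$ represents the links under suspicion, and $L$ represents the agents that decline to follow the price. For $r<1$, the optimal $L$ is the union of all $k$-pockets touching $Z$. The function $\Psi_k$ is a nonincreasing, right-continuous step function.

## IV. BYZANTINE-RESILIENT RESOURCE ALLOCATION WITH A REGRET BUDGET

Suppose that at most $b\ge1$ links are attacked. Fix $r\ge0$ and put
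$$
k=2b,\qquad I=I_k,\qquad J=\max_{|Z|\le k}J_k(Z,r).
$$
We describe the algorithm for $I<M/4$. If $I\ge M/4$, the agents only repeat Step 3 below with $\lambda_i=0$.

**Description of cores.** For a subgraph $\Gamma$, let $K(\Gamma)$ be its set of agents. Let $Z(\Gamma)$ be the set of links outside $\Gamma$ that have an end in $K(\Gamma)$. We call $\Gamma$ a *core* if it has the following two properties.

*Property 1:* $|K(\Gamma)|\ge M-I_k$ and $|Z(\Gamma)|\le k$.

*Property 2:* For every nonempty $Q\subseteq K(\Gamma)$ with $|Q|\le M/2$, more than half of the links of $\partial Q$ belong to $\Gamma$.

A core is a hypothesis about which part of the network is sound, and $\mathcal G$ itself is a core. We fix an ordering of the cores. For each core, we fix a set $L(\Gamma)$ attaining $J_k(Z(\Gamma),r)$.

**Description of CHECK.** Each agent $i$ starts either with the empty symbol $\bot$ or with a *record* $(x,\Gamma)$. Here $x$ is a value and $\Gamma$ is a core containing $i$. In each of $M$ rounds, every agent sends what it holds to its neighbors. An agent holding $(x,\Gamma)$ replaces it by $\bot$ if one of its links in $\Gamma$ fails to deliver this same record.

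**Description of AGREE.** To send a value from agent $u$ to agent $v$, the agents do the following in parallel for all cores $\Gamma$ containing both. The value is forwarded from $u$ along a fixed spanning tree of $\Gamma$. The agents of $\Gamma$ then run CHECK on their received values, paired with $\Gamma$. Agent $v$ takes the value from the first core for which its record survives, or a default value if there is none. This takes at most $2M$ periods.

AGREE runs the protocol of [17] over these simulated channels. The guarantee of that protocol is as follows. On a complete synchronous network of $M$ processors, at most $q<M/3$ of them faulty, it ends after $q+1$ rounds. All nonfaulty processors then hold the same vector of $M$ reports, and the entry of each nonfaulty processor equals its input. We take $q=I$.

**Algorithm 1.** Each benign agent $i$ keeps its own copy of a price $\lambda$, a core $\Gamma$ and a list of disputed links. Initially $\lambda=0$, $\Gamma=\mathcal G$, the list is empty, and $P_i^1\in\Omega_i$ is arbitrary. The agent repeats the following epoch, keeping its allocation fixed while it communicates.

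**Step 1 (Verification).** Run CHECK with $(\lambda,\Gamma)$, or with $\bot$ if $i\notin K(\Gamma)$. If the record is dropped, form a *complaint* that names the round and one link that caused the drop.

**Step 2 (Price selection).** Set $\lambda_i=\lambda$ if the record survived and $i\notin L(\Gamma)$. Otherwise set $\lambda_i=0$.

**Step 3 (Allocation).** For $\tau$ periods, play $P_i^t$ and update
$$
P_i^{t+1}=\Pi_{\Omega_i}\big(P_i^t-\alpha(\nabla C_i^t(P_i^t)+\lambda_i)\big). \tag{6}
$$
Let $s_i$ be the average of $P_i^t-D^t$ over these periods.

**Step 4 (Agreement).** Run AGREE on $s_i$ and the complaint, if any. Keep only complaints that name a round and a link of $\Gamma$ incident to the complaining agent. Clip each reported $s_j$ to norm at most $2$, treating malformed values as zero. Let $\hat s$ be their sum over $j\in\mathcal M$.

**Step 5 (Update).** If complaints remain, take one with the earliest round, breaking ties by agent index, and declare its link disputed. Replace $\Gamma$ by the first core without disputed links, if one exists. If no complaint remains, set
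$$
\lambda\leftarrow\Pi_\Lambda\Big(\lambda+\beta\Big(\hat s-\epsilon\frac{\lambda}{\|\lambda\|}\Big)\Big),\qquad \epsilon=8I+2J, \tag{7}
$$
where $\lambda/\|\lambda\|$ is read as zero at $\lambda=0$.

*Remark 1:* The aggregation rules of [1] never output a price larger in norm than all benign inputs, which keeps the dual variables bounded. Step 2 also errs toward zero, but here the purpose is to control regret. The margin $\epsilon$ absorbs the effect of agents that fall back to price zero, so only false prices contribute linear regret. A related margin is used in [4] to protect feasibility.

## V. THEORETICAL ANALYSIS

We use the boundedness and connectivity conditions of [1] in normalized form, together with an attack budget.

**Assumption 1.** For every benign agent $i$ and every $t$, the set $\Omega_i$ is a nonempty, compact, convex subset of the unit ball, and $\|D^t\|\le1$. The function $C_i^t$ is convex and differentiable, with $\|\nabla C_i^t\|\le1$ on $\Omega_i$. Problem (1) is feasible.

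**Assumption 2.** The benign subgraph is connected, $|\mathcal H|\ge M/2$, and at most $b$ links are attacked.

### A. Upper Bound

**Theorem 1.** Let Assumptions 1 and 2 hold, and let
$$
\sum_{t=2}^T\sum_{i\in\mathcal H}\|P_i^{t*}-P_i^{t-1*}\|=O(T^\gamma)
$$
for some $\gamma\in[\frac12,1)$. Choose
$$
\tau=\lceil\sqrt T\rceil,\qquad \Lambda=T^{\frac{1-\gamma}4},\qquad \alpha=T^{\frac{\gamma-1}2}/\Lambda,\qquad \beta=\Lambda T^{-\frac14}.
$$
Then, for every $r\ge0$, Algorithm 1 satisfies
$$
R^T_{\mathcal H}\le4rT+O\big(T^{\frac{3+\gamma}4}\big),\qquad
V^T_{\mathcal H}\le12\Psi_{2b}(r)T+O\big(T^{\frac{3+\gamma}4}\big). \tag{8}
$$
If all sets $L(\Gamma)$ are taken empty and $\epsilon=8I$, the two linear terms become $2I_{2b}T$ and $12I_{2b}T$. The hidden constants depend neither on $d$ nor on the attack.

An exponent $\gamma<\frac12$ can be raised to $\frac12$, so all drift rates allowed in [1] are covered.

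### B. Lower Bound

**Theorem 2.** Fix $T\ge1$ and $r,w\ge0$. Suppose that an algorithm guarantees $\mathbb E V^T_{\mathcal H}\le wT$ on all time-invariant instances and all attacks satisfying Assumptions 1 and 2. Then $w\ge I_b/4$. If $b\ge3$ and the algorithm also guarantees $\mathbb E R^T_{\mathcal H}\le rT/12$, then
$$
w\ge\frac1{24}\Psi_{\lfloor b/3\rfloor}(r). \tag{9}
$$

### C. The Frontier

Fix $\gamma\in[\frac12,1)$, and consider the instances whose drift in Theorem 1 is at most $T^\gamma$. Let $W_b(r)$ be the infimum of all $w$ for which some algorithm guarantees expected regret at most $rT+o(T)$ and expected violation at most $wT+o(T)$, uniformly over instances and attacks. Theorems 1 and 2 and the right-continuity of $\Psi_k$ give our main result.

**Corollary 1.** For every network, every dimension, every $b\ge3$ and every $r\ge0$,
$$
\frac1{24}\,\Psi_{\lfloor b/3\rfloor}(12r)\ \le\ W_b(r)\ \le\ 12\,\Psi_{2b}(r/4). \tag{10}
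$$

*Remark 2:* The two ends of the frontier have simple meanings. The smallest violation is governed by the number of agents that $\Theta(b)$ links can cut off, and a regret rate of this size suffices to attain it. At sublinear regret, the violation is governed in addition by the union of all pockets that $\Theta(b)$ links can touch.

*Remark 3:* Algorithm 1 establishes what is attainable, and it is much heavier than the aggregation rules of [1]. It uses the topology, enumerates up to $(|\mathcal E|+1)^{2b}$ cores, and runs Byzantine agreement. The number of vectors exchanged per epoch does not grow with $T$, and communication takes place in only $O(\sqrt T)$ periods.

## VI. CASE STUDIES

### A. Case 1: Expanders with Byzantine Agents Only

The proof of Theorem 2 attacks links between benign agents. On expanders, this is unnecessary.

**Theorem 3.** Let $\mathcal G$ have maximum degree at most $\Delta$, and let $|\partial U|\ge h|U|$ whenever $|U|\le M/2$, where $h>0$. Consider attacks in which at most $f$ agents are Byzantine and the benign subgraph is induced and connected. There are constants $c,C>0$, depending only on $\Delta$ and $h$, such that the following holds for $C\le f\le cM$ on the instances of Theorem 1.

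(i) Every algorithm has worst-case expected violation at least $fT/2$. Some algorithm keeps both regret and violation below $CfT+o(T)$.

(ii) Every algorithm that guarantees expected regret at most $cfT$ has worst-case expected violation at least
$$
c\min\{M,e^{cf}\}\,T. \tag{11}
$$
Some algorithm has regret at most $o(T)$ and violation at most $C\min\{M,e^{Cf}\}T+o(T)$.

The violation (11) occurs with at most $\Delta/h$ Byzantine agents actually present, and with a single one if $\mathcal G$ has no cut vertex.

*Remark 4:* Every allocation sequence satisfies $V^T_{\mathcal H}\le2MT$. Hence, for $f\ge c^{-1}\log M$, an algorithm with sublinear regret is within a constant factor of the worst possible violation. In this sense, linear regret is inevitable on expanders, as anticipated in [1], and the rate needed for near-optimal violation is $\Theta(f)$.

### B. Case 2: Two-Dimensional Tori

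**Corollary 2.** Let $\mathcal G$ be the $n\times n$ torus, and let $12\le b\le n/2$. There are universal constants $c,C>0$ such that
$$
W_b(r)=\begin{cases}\Theta(\min\{M,b^3\}), & 0\le r\le cb^2,\\ \Theta(b^2), & r\ge Cb^2.\end{cases}
$$

## VII. CONCLUSIONS AND FUTURE WORK

We have characterized the trade-off between dynamic regret and constraint violation on every network, up to constant factors in both rates and in the number of attacked links. On expanders, a constant-factor change in regret changes the violation exponentially, even when only agents are corrupted. We have not determined the frontier for agent-only attacks on general graphs, where large degrees make a link budget a coarse description. It also remains open how much of the frontier can be reached by efficient algorithms or without knowledge of the topology.

## APPENDIX A: PROOF OF THEOREM 1

*Proof:* Let $\mathcal T_n$ be the set of allocation periods of epoch $n$. There are at most $\sqrt T$ complete epochs.

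**Bounding the primal error.** We use the standard argument of [19]. Fix a benign agent $i$, and write $g^t=\nabla C_i^t(P_i^t)+\lambda_i$, so that $\|g^t\|\le2\Lambda$. Since the projection in (6) is nonexpansive,
$$
\langle g^t,P_i^t-P_i^{t*}\rangle\le\frac{\|P_i^t-P_i^{t*}\|^2-\|P_i^{t+1}-P_i^{t*}\|^2}{2\alpha}+2\alpha\Lambda^2 .
$$
The diameter of $\Omega_i$ is at most $2$. Replacing $P_i^{t*}$ by $P_i^{t+1*}$ in the second square therefore changes it by at most $4\|P_i^{t+1*}-P_i^{t*}\|$. Summing and using convexity, we obtain
$$
\sum_{t\in\mathcal T_n}\big[C_i^t(P_i^t)-C_i^t(P_i^{t*})\big]\le\sum_{t\in\mathcal T_n}\langle\lambda_i,P_i^{t*}-P_i^t\rangle+\delta_{i,n}, \tag{12}
$$
where
$$
\delta_{i,n}=\frac2\alpha\Big(1+\sum_{t,t+1\in\mathcal T_n}\|P_i^{t+1*}-P_i^{t*}\|\Big)+2\alpha\Lambda^2\tau .
$$
The drift condition and $\gamma\ge\frac12$ give
$$
\sum_{i,n}\delta_{i,n}=O(T^\gamma/\alpha+\alpha\Lambda^2T)=O\big(T^{\frac{3+\gamma}4}\big).
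$$

Any single period contributes at most $2M$ in absolute value to either metric. If $I\ge M/4$, all prices are zero. Then (12) gives the regret bound, and $V^T_{\mathcal H}\le2MT\le8IT$. From now on, let $I<M/4$.

**Bounding the regret of an epoch.** By Lemma 1, there is a core $\Gamma^\circ$ without attacked links. Write $K^\circ=K(\Gamma^\circ)$. This core is connected and meets $\mathcal H$, so it is a subgraph of $\mathcal G_{\mathcal H}$. By Lemma 2, all agents of $K^\circ$ have the same state in every epoch. Denote their price and core in epoch $n$ by $\lambda^n$ and $\Gamma^n$, and their sum in Step 4 by $\hat s^n$.

Call a complete epoch *quiet* if these agents retain no complaint in Step 4. By Lemma 3, all but $O(\sqrt T)$ periods are allocation periods of quiet epochs. It suffices to bound their contribution.

Fix a quiet epoch $n$, and let $s^n=\sum_{i\in\mathcal H}s_i$. The reports from $K^\circ$ are correct, so
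$$
\|\hat s^n-s^n\|\le4I. \tag{13}
$$
Let $\mathcal A$ consist of the benign agents outside $L(\Gamma^n)$ that finish Step 1 with the record $(\lambda^n,\Gamma^n)$. No agent of $K^\circ\cap K(\Gamma^n)$ dropped its record, since its complaint would have been retained. Hence
$$
|\mathcal H\setminus\mathcal A|\le2I+J. \tag{14}
$$
Let $\mathcal X$ consist of the benign agents that finish Step 1 with another record $(\lambda',\Gamma')$ and lie outside $L(\Gamma')$. Lemma 4 gives $|\mathcal X|\le2r$. All benign agents outside $\mathcal A\cup\mathcal X$ use price zero.

The constraint in (1) implies $\sum_{i\in\mathcal H}\sum_{t\in\mathcal T_n}(P_i^{t*}-P_i^t)=-\tau s^n$. With (13) and (14), this yields
$$
\frac1\tau\sum_{i\in\mathcal A}\sum_{t\in\mathcal T_n}\langle\lambda^n,P_i^{t*}-P_i^t\rangle
\le-\langle\lambda^n,s^n\rangle+2(2I+J)\|\lambda^n\|\le-\phi_n(\lambda^n),
$$
where $\phi_n(\lambda)=\langle\lambda,\hat s^n\rangle-\epsilon\|\lambda\|$. Each agent of $\mathcal X$ has regret at most $2$ per period. Applying (12) to all other benign agents, we find that the regret $R_n$ over $\mathcal T_n$ satisfies
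$$
R_n+\tau\phi_n(\lambda^n)\le4r\tau+\sum_{i\in\mathcal H}\delta_{i,n}. \tag{15}
$$

**Bounding the dual error.** Over the quiet epochs, (7) is projected supergradient ascent on the concave functions $\phi_n$, started at zero. The supergradients have norm at most $2M+\epsilon\le6M$. Thus, for $\|\mu\|\le\Lambda$,
$$
\tau\sum_n\big[\phi_n(\mu)-\phi_n(\lambda^n)\big]\le\tau\Big(\frac{\Lambda^2}{2\beta}+18\beta M^2\sqrt T\Big)=O(\Lambda T^{3/4}).
$$
Here and below, sums run over quiet epochs. Combining this with (15) gives
$$
\sum_nR_n+\tau\sum_n\phi_n(\mu)\le4rT+O\big(T^{\frac{3+\gamma}4}\big). \tag{16}
$$

i) Taking $\mu=0$ proves the regret bound.

ii) Take $\mu$ of norm $\Lambda$ in the direction of $\sum_n\hat s^n$. Since $\sum_nR_n\ge-2MT$, we obtain
$$
\tau\Big\|\sum_n\hat s^n\Big\|\le\epsilon T+O(T/\Lambda).
$$
By (13), the violation is at most $(12I+2J)T+O(T^{(3+\gamma)/4})$. This proves (8).

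When the sets $L(\Gamma)$ are empty, the same argument applies with $J$ replaced by zero and with the bound $|\mathcal X|\le|\mathcal M\setminus K^\circ|\le I$. ∎

**Supporting Lemmas for Proof of Theorem 1**

**Lemma 1.** Let $I_k<M/4$. For every link set $F$ with $|F|\le k/2$, some core contains no link of $F$. The intersection of any two cores is connected. In particular, every core is connected.

*Proof:* For $K\subseteq\mathcal M$, let $\Gamma_K$ consist of $K$ and the links inside $K$ that are not in $F$. Let $\Phi(K)$ count the pairs $(i,e)$ in which $i\in K$ and $e\notin\Gamma_K$ is a link incident to $i$. Then $|\partial K|\le|Z(\Gamma_K)|\le\Phi(K)$.

Start with $K=\mathcal M$, for which $\Phi(K)=2|F|\le k$. While some set $Q$ violates Property 2 for $\Gamma_K$, remove $Q$ from $K$. This deletes at least $|\partial Q\setminus\Gamma_K|$ pairs and creates $|\partial Q\cap\Gamma_K|$ pairs, so $\Phi$ does not increase.

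The bound $|K|\ge M-I_k$ is also preserved. Indeed, $K\setminus Q$ has at least $M/2-I_k>I_k$ agents and at most $k$ boundary links. By (3), it has more than $M/2$ agents, and so its complement has at most $I_k$. The process therefore ends with a core.

Now suppose that a component $Q$ of the intersection of two cores has at most $M/2$ agents. Each core contains more than half of $\partial Q$, so some link of $\partial Q$ belongs to both. This is impossible for a component. All components thus have more than $M/2$ agents, and there is only one. ∎

**Lemma 2.** (a) If a benign agent finishes CHECK with $(x,\Gamma)$, then its entire component in $\Gamma\cap\mathcal G_{\mathcal H}$ started with $(x,\Gamma)$.

(b) In AGREE, all agents of $K^\circ$ obtain the same vector of reports, and its entries for $K^\circ$ are correct.

*Proof:* If a benign agent holds $(x,\Gamma)$ after round $s$, then it and its neighbors in $\Gamma\cap\mathcal G_{\mathcal H}$ held this record after round $s-1$. Distances within a component are less than $M$, which proves (a).

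For (b), consider a transmission from $u\in K^\circ$ to $v\in K^\circ$. The record for $\Gamma^\circ$ survives, since this core has no attacked link. For any core $\Gamma$ containing both agents, Lemma 1 shows that they are connected in $\Gamma\cap\Gamma^\circ\subseteq\Gamma\cap\mathcal G_{\mathcal H}$. By (a), every record that survives at $v$ carries the value sent by $u$. The simulated channels within $K^\circ$ are therefore reliable. The guarantee of [17] applies with the at most $I$ other agents regarded as faulty. ∎

**Lemma 3.** At most $|\mathcal E|$ complete epochs are not quiet.

*Proof:* We first show that the agents of $K^\circ$ never dispute a link of $\Gamma^\circ$. Suppose that the selected complaint comes from $i$ and names round $s$ and a link $ij\in\Gamma^n\cap\Gamma^\circ$. Then $i$ and $j$ both started with the common record, and the complaint is genuine. The link is not attacked, so $j$ really sent $\bot$ in round $s$. Hence $j$ dropped its record earlier, and its complaint was correctly reported. This contradicts the choice of the earliest complaint.

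Thus a core without disputed links always exists. Each complete epoch that is not quiet disputes a link of the current core, and this link was not disputed before. ∎

**Lemma 4.** In every epoch, $|\mathcal X|\le2r$.

*Proof:* Let $F$ be the set of attacked links. For $i\in\mathcal X$ with record $(\lambda',\Gamma')$, let $Q$ be its component in $\Gamma'\cap\mathcal G_{\mathcal H}$. By Lemma 2(a), all agents of $Q$ started with this record. Consequently, $Q$ is disjoint from $K^\circ$, and the sets $Q$ arising from different agents are equal or disjoint.

No link of $\partial Q$ lies in both $\Gamma'$ and $\mathcal G_{\mathcal H}$. Every link of $\partial Q\cap\Gamma'$ is therefore attacked, and Property 2 gives
$$
|\partial Q|<2|\partial Q\cap F|\le k. \tag{17}
$$

Let $\hat Q$ be the complement of the component of $\mathcal G-Q$ that contains $K^\circ$. It consists of $Q$ and the other components of $\mathcal G-Q$. Thus $\hat Q$ and its complement are connected, $\partial\hat Q\subseteq\partial Q$, and $|\hat Q|\le I$.

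Both $\Gamma'$ and $\mathcal G_{\mathcal H}$ are connected, meet $\hat Q$, and are too large to lie inside it. Hence $\partial\hat Q$ contains a link $e'$ of $\Gamma'$ and a link $e$ of $\mathcal G_{\mathcal H}$. Since $e\notin\Gamma'$, we have $e\ne e'$ and $e\in Z(\Gamma')$. Therefore $\hat Q$ is a $k$-pocket touching $Z(\Gamma')$. By (4) and (17),
$$
|Q\cap\mathcal X|\le|\hat Q\setminus L(\Gamma')|\le\frac rk|\partial Q|\le\frac{2r}k|\partial Q\cap F|.
$$
Each attacked link borders at most two of the disjoint sets $Q$. Summing gives $|\mathcal X|\le4rb/k=2r$. ∎

## APPENDIX B: PROOF OF THEOREM 2

All instances below are scalar and time-invariant, with $D^t=0$. For $d>1$, we place them in the first coordinate.

*Proof:* Lemma 6 gives $w\ge I_b/4$. Put $k=\lfloor b/3\rfloor$. If $I_b\ge M/4$, then $\Psi_k(r)\le3M/2\le24w$. We may thus assume $I_b<M/4$.

Fix $Z$ with $|Z|\le k$. Let $Z_0$ be a maximal subset of $Z$ such that $\mathcal G-Z_0$ is connected. Apply Lemma 7 to $Z_0$ and the benign subgraph $\mathcal G-Z_0$. It provides a set $L$ with $|L|\le6w$.

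Let $Q_1,\dots,Q_s$ be $k$-pockets touching $Z$ with $\sum_j|\partial Q_j|\le2k$, and let $U$ be the random set from Lemma 8. For every outcome, $\mathcal G-(Z_0\triangle\partial U)$ satisfies Assumption 2. Lemma 7 with $r_0=r/12$ therefore gives $|U\setminus L|\le r/2$. Each agent of $\bigcup_jQ_j$ lies in $U$ with probability $1/2$, so
$$
\Big|\Big(\bigcup_jQ_j\Big)\setminus L\Big|\le r. \tag{18}
$$

We now enlarge $L$ greedily. As long as it is possible, choose a $k$-pocket $Q_j$ touching $Z$ such that
$$
|Q_j\setminus(L\cup Q_1\cup\dots\cup Q_{j-1})|>\frac rk|\partial Q_j|.
$$
If $\sum_j|\partial Q_j|$ ever reaches $k$, then at the first such step it is less than $2k$. Adding the strict inequalities then contradicts (18). Hence the process stops with $\sum_j|\partial Q_j|<k$.

The chosen pockets avoid the largest component of $\mathcal G-\bigcup_j\partial Q_j$. By Lemma 5, their union has at most $I_k$ agents. Since the process has stopped, $L\cup\bigcup_jQ_j$ is feasible in (4), and $J_k(Z,r)\le6w+I_k$. Maximizing over $Z$ gives
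$$
\Psi_k(r)\le6w+2I_k\le14w. \qquad∎
$$

**Supporting Lemmas for Proof of Theorem 2**

We use one elementary fact twice. If disjoint sets have at most $M/2$ elements each and at least $M/4$ in total, then some union of them has between $M/4$ and $M/2$ elements. Either one set is large enough, or we add sets one at a time.

**Lemma 5.** If $I_k<M/4$ and $Y$ is a set of at most $k$ links, then $\mathcal G-Y$ has a component with at least $M-I_k$ agents.

*Proof:* Every union of components has its boundary in $Y$. By the fact above, some component has more than $M/2$ agents. Its complement has at most $I_k$ agents by (3). ∎

**Lemma 6.** (a) Let $|U|\le M/2$, and let $\mathcal M\setminus U$ be connected. Suppose that an algorithm guarantees expected violation at most $wT$, both without attacks and when exactly the agents of $U$ are Byzantine. Then $w\ge|U|/2$.

(b) Some such set $U$ has $|\partial U|\le b$ and $|U|\ge I_b/2$.

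*Proof:* (a) Let all costs be zero, with $\Omega_i=\{-1\}$ on $U$ and $\Omega_i=[-1,1]$ elsewhere. Problem (1) is feasible for both $\mathcal H=\mathcal M$ and $\mathcal H=\mathcal M\setminus U$. Let the agents of $U$ follow the algorithm in both cases. The expected total output per period of the other agents then has the same value $x$ in both. We obtain $|x-|U||\le w$ and $|x|\le w$.

(b) Let $U_0$ attain $I_b$. If a component of $\mathcal G-\partial U_0$ has more than $M/2$ agents, take its complement, which contains $U_0$. Otherwise, contract the components and choose a spanning tree of the resulting graph. Remove a weighted centroid of this tree. Each remaining branch has at most $M/2$ agents, and together they have at least $M/2$. Some union $U$ of branches has between $M/4$ and $M/2$ agents. Its complement is connected, $\partial U\subseteq\partial U_0$, and $M/4\ge I_b/2$. ∎

**Lemma 7.** Let $Z_0$ be a link set. Let $\mathcal G_0$ be a benign subgraph with agent set $\mathcal H_0$, $|\mathcal H_0|\ge M/2$, that contains no link of $Z_0$. Suppose that an algorithm guarantees expected violation at most $wT$ on $\mathcal G_0$. Then there is a set $L$ with
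$$
|L|\le6w+M-|\mathcal H_0|
$$
and the following property. Let $|U|\le M/4$. Let $\mathcal G_1$ be a benign subgraph with at least $M/2$ agents that contains $U$ and no link of $Z_0\triangle\partial U$. If the algorithm guarantees expected regret at most $r_0T$ on $\mathcal G_1$, then $|U\setminus L|\le6r_0$.

*Proof:* Build a network with two copies $(i,+)$ and $(i,-)$ of every agent. A link outside $Z_0$ joins copies of equal sign, and a link of $Z_0$ joins copies of opposite sign. Each copy runs the program of its agent with independent randomness.

Partition $\mathcal H_0$ into three possibly empty sets of size at most $|\mathcal H_0|/2$. Fix one part $S$, and assign the following data.

- For $i\in S$, the copy $(i,+)$ is a thermal station with $\Omega_i=[0,1]$ and cost $P$.
- Every other copy $(i,+)$ is a load with $\Omega_i=\{-|S|/(|\mathcal H_0|-|S|)\}$ and zero cost.
- Every copy $(i,-)$ is a wind station with $\Omega_i=[0,1]$ and zero cost.

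For $i\in S$, let $a_i$ be the expected time-average output of $(i,+)$. Running this experiment for each part defines $a_i\in[0,1]$ on all of $\mathcal H_0$.

Suppose that each agent of a benign subgraph is assigned one of its copies, so that every benign link joins assigned copies. Give the benign agents the data of these copies. The adversary can simulate all other copies and route the messages of attacked links as in the doubled network. By induction on $t$, the benign agents then behave exactly as their assigned copies.

On $\mathcal G_0$, assign the sign $+$ to everyone. The instance is feasible, and balance requires every thermal station to produce $1$. The violation guarantee gives $\sum_{i\in S}(1-a_i)\le w$.

On $\mathcal G_1$, assign $+$ on $U$ and $-$ elsewhere. This is valid because a link of $\mathcal G_1$ lies in $Z_0$ exactly when it lies in $\partial U$. There are at least $M/4$ wind stations, and the total load is at most $|U|\le M/4$. The instance is thus feasible with optimal cost zero. The regret guarantee gives $\sum_{i\in S\cap U}a_i\le r_0$.

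Summing over the three parts yields
$$
\sum_{i\in\mathcal H_0}(1-a_i)\le3w,\qquad\sum_{i\in U\cap\mathcal H_0}a_i\le3r_0.
$$
The set $L=\{i\in\mathcal H_0:a_i<\frac12\}\cup(\mathcal M\setminus\mathcal H_0)$ has both properties and does not depend on $U$. ∎

**Lemma 8.** Let $I_{3k}<M/4$ and $|Z|\le k$. Let $Z_0\subseteq Z$ be maximal such that $\mathcal G-Z_0$ is connected. Let $Q_1,\dots,Q_s$ be $k$-pockets touching $Z$ with $\sum_j|\partial Q_j|\le2k$. There is a random set $U$ such that:

(a) always $|U|<M/4$, $|Z_0\triangle\partial U|\le3k$, and $\mathcal G-(Z_0\triangle\partial U)$ is connected;

(b) every agent of $\bigcup_jQ_j$ lies in $U$ with probability $1/2$.

*Proof:* Let $Y=Z\cup\bigcup_j\partial Q_j$, so $|Y|\le3k$. Contract the components of $\mathcal G-Y$ and delete loops, obtaining a multigraph $\bar{\mathcal G}$. Take as its root the large component given by Lemma 5. Each $Q_j$ is a union of non-root vertices. Call a path or cycle *odd* if it has an odd number of links in $Z_0$.

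For a spanning tree of $\bar{\mathcal G}$, let $U$ be the union of the vertices whose tree path to the root is odd. Then $|U|\le I_{3k}$ and $Z_0\triangle\partial U\subseteq Y$. A tree link lies in $\partial U$ exactly when it lies in $Z_0$, so no tree link belongs to $Z_0\triangle\partial U$. This proves (a) for every spanning tree. It remains to choose the tree at random.

**Two trees in a block.** Decompose $\bar{\mathcal G}$ into blocks, its maximal connected subgraphs without a cut vertex. Consider a block containing an odd cycle, and let $z$ be its vertex nearest to the root.

The block has an odd cycle through $z$. Indeed, if the given cycle avoids $z$, Menger's theorem gives two paths from $z$ to distinct vertices of the cycle that share only $z$. One of the two arcs between their ends completes an odd cycle.

Deleting $z$ leaves the block connected and turns this cycle into a path. Extend the path to a spanning tree of the block without $z$. Then attach $z$ by either of its two cycle links. In the two resulting trees, the paths from any other vertex to $z$ differ by the odd cycle, so they have opposite parities.

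Choose one of these two trees by an independent fair coin in every block with an odd cycle. Choose any spanning tree in the other blocks. Their union is a spanning tree of $\bar{\mathcal G}$. All simple paths from a vertex $v$ to the root traverse the same blocks, with the same entry and exit vertices. If one of these blocks has an odd cycle, then $v$ lies in $U$ with probability $1/2$.

**Finding such a block.** Let $v$ be a vertex in $Q_j$, and let $e\in\partial Q_j\cap Z$. Since $Q_j$ and its complement are connected, some simple path from $v$ to the root uses $e$. Since $|\partial Q_j|\ge2$, the link $e$ also lies on a cycle of $\bar{\mathcal G}$.

This cycle contains a link $e'\in Z_0$. Otherwise, $e$ would lie on a cycle of $\mathcal G-Z_0$ and could be added to $Z_0$, contradicting maximality. Since $\bar{\mathcal G}-Z_0$ is connected, $e'$ lies on a cycle with no other link of $Z_0$. This odd cycle belongs to the block of $e'$, which is also the block of $e$. This proves (b). ∎

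## APPENDIX C: PROOFS FOR THE CASE STUDIES

### A. Proof of Theorem 3

*Proof:* All implicit constants depend only on $\Delta$ and $h$. Expansion gives $I_k\le k/h$.

**Upper bounds.** Apply Theorem 1 with $b=\Delta f$ and $k=2\Delta f$. The version with empty sets $L(\Gamma)$ gives the upper bound in (i). A $k$-pocket touching $Z$ is connected, has at most $k/h$ agents, and contains an end of a link of $Z$. Thus $J_k(Z,0)\le\min\{M,2k\Delta^{k/h}\}$ for $|Z|\le k$. Taking $r=0$ gives the upper bound in (ii).

**Lower bound in (i).** Remove $f$ leaves successively from a spanning tree of $\mathcal G$, and apply Lemma 6(a) to the removed set.

**Lower bound in (ii).** Lemma 5, applied to the links incident to a set $X$ of agents, gives the following fact:
$$
\text{if } \Delta|X|/h<M/4,\text{ then }\mathcal G-X\text{ has a component with at least }M-\Delta|X|/h\text{ agents}. \tag{19}
$$

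Choose a connected set $S_0$ of $f+1$ agents. Let $F$ consist of all links incident to $S_0$ or to a neighbor of $S_0$, so $|F|=O(f)$. For small $c$, Lemma 1 with $k=2|F|$ gives a core $\Gamma$ avoiding $F$. Its agent set $K$ omits $O(f)$ agents and has distance at least $2$ from $S_0$.

Take a shortest path $p_0,\dots,p_s$ from $S_0$ to $K$. Put $x=p_{s-1}$ and $S=S_0\cup\{p_0,\dots,p_{s-2}\}$. The set $S$ is connected and has distance at least $2$ from $K$, while $x$ is adjacent to both.

Let $Z_0$ be the set of links between $x$ and $S$, and let $\mathcal G_0$ be the largest component of $\mathcal G-x$. By (19), it omits at most $\Delta/h\le f$ agents. It omits only $x$ if $x$ is not a cut vertex. Let $wT$ be the worst-case expected violation on $\mathcal G_0$. Lemma 7 gives a set $L$ with
$$
|L|\le6w+\Delta/h. \tag{20}
$$

Suppose that $|L|\le c_1\min\{M,e^{c_1f}\}$ for a small constant $c_1$. By (19), deleting $L\cup(\mathcal M\setminus K)$ leaves a component $K'\subseteq K\setminus L$ that omits $O(|L|+f)$ agents.

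Put $\ell=\lfloor hf/(2\Delta^2)\rfloor$. By expansion and Property 2, a ball of $\Gamma$ with at most $M/2$ agents grows by a factor of at least $1+h/(2\Delta)$ in one step. The ball of radius $\ell-2$ about $p_s$ therefore has at least
$$
\min\{M/2,\ (1+h/(2\Delta))^{\ell-2}\}
$$
agents. For small $c_1,c$ and large $C$, this exceeds the number of agents outside $K'$. Hence $\Gamma$ contains a path from $p_s$ to $K'$ with at most $\ell-1$ agents.

Let $U$ consist of $x$, this path, and a connected set of $\ell$ agents of $K'$ containing the end of the path. Then $U$ is connected, and
$$
U\subseteq K\cup\{x\},\qquad |U|\le2\ell\le M/4,\qquad |U\setminus L|\ge\ell .
$$

Let $X$ be the set of neighbors of $U$ outside $U\cup S$, and let $\mathcal G_1$ be the largest component of $\mathcal G-X$. By (19), it omits at most $2\Delta^2\ell/h\le f$ agents, so it is an allowed benign subgraph. It contains $U\cup S$, because this set is connected, avoids $X$, and has more than $f$ agents.

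We have $Z_0\subseteq\partial U$, and every other link of $\partial U$ ends in $X$. Thus $\mathcal G_1$ contains no link of $Z_0\triangle\partial U$. Lemma 7 now gives $\ell\le6cf$, which is false for small $c$ and $f\ge C$.

Hence $|L|>c_1\min\{M,e^{c_1f}\}$. Together with (20), this proves (11) after adjusting $c$ and $C$. ∎

### B. Proof of Corollary 2

*Proof:* Let $4\le k\le n$, and consider $U$ with $|U|\le M/2$ and $|\partial U|\le k$. Call a row or column *mixed* if it meets both $U$ and its complement. Each mixed line contains at least two links of $\partial U$, so there are at most $k/2$ mixed lines.

Unmixed rows and columns therefore both exist. They intersect, so they all lie on the same side of the cut. The other side is contained in the intersections of mixed rows and mixed columns, and has at most $k^2/16<M/2$ agents. This side must be $U$. On the other hand, a square of side $a=\lfloor k/4\rfloor$ is a $k$-pocket with $a^2\ge k^2/64$ agents. Hence $I_k=\Theta(k^2)$.

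A $k$-pocket is connected and meets at most $k/2$ rows and $k/2$ columns. If it touches $Z$, it lies in a window of side at most $k$ centered at an end of a link of $Z$. Thus $J_k(Z,0)\le\min\{M,2k^3\}$ for $|Z|\le k$.

For the reverse bound, take $\min\{k,\lfloor n/a\rfloor^2\}$ disjoint squares of side $a$. Let $Z$ contain one boundary link of each. If $r\le k^2/128$, every set $L$ feasible in (4) contains at least half of each square. It follows that $\Psi_k(r)=\Theta(\min\{M,k^3\})$ in this range.

Corollary 1 now gives the first case. The bound $w\ge I_b/4$ of Theorem 2 and the second version of Theorem 1 give the second case. ∎

## REFERENCES

[1] R. Wang, Q. Ling, H.-T. Wai, and Z. Tian, "Byzantine-resilient decentralized online resource allocation," arXiv:2508.08658, 2025.

[2] X. Yi, X. Li, L. Xie, and K. H. Johansson, "Distributed online convex optimization with time-varying coupled inequality constraints," *IEEE Trans. Signal Process.*, 2020.

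[3] J. Li, C. Gu, Z. Wu, and T. Huang, "Online learning algorithm for distributed convex optimization with time-varying coupled constraints and bandit feedback," *IEEE Trans. Cybern.*, 2022.

[4] B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, "Resilient primal-dual optimization algorithms for distributed resource allocation," *IEEE Trans. Control Netw. Syst.*, 2021.

[5] R. Wang, Q. Ling, and Z. Tian, "Dual-domain defenses for Byzantine-resilient decentralized resource allocation," *IEEE Trans. Signal Inf. Process. Netw.*, 2024.

[6] Y. Allouah, R. Guerraoui, N. Gupta, A. Jellouli, G. Rizk, and J. Stephan, "Adaptive gradient clipping for robust federated learning," in *Proc. ICLR*, 2025.

[7] X. Dong, Z. Wu, Q. Ling, and Z. Tian, "Byzantine-robust distributed online learning: Taming adversarial participants in an adversarial environment," arXiv:2307.07980, 2023.

[8] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

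[9] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," arXiv:2410.10418, 2024.

[10] C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, "Fault tolerance in networks of bounded degree," *SIAM J. Comput.*, 1988.

[11] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," *Inf. Comput.*, 1994.

[12] N. Chandran, J. A. Garay, and R. Ostrovsky, "Edge fault tolerance on sparse networks," in *Proc. ICALP*, 2012.

[13] M. Bafna and D. Minzer, "Constant degree networks for almost-everywhere reliable transmission," arXiv:2501.00337, 2025.

[14] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, 1986.

[15] T. Zaslavsky, "Signed graphs," *Discrete Appl. Math.*, 1982.

[16] A. Bagchi, A. Bhargava, A. Chaudhary, D. Eppstein, and C. Scheideler, "The effect of faults on network expansion," *Theory Comput. Syst.*, 2006.

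[17] M. Pease, R. Shostak, and L. Lamport, "Reaching agreement in the presence of faults," *J. ACM*, 1980.

[18] Z. Beerliová-Trubíniová and M. Hirt, "Efficient multi-party computation with dispute control," in *Proc. TCC*, 2006.

[19] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.
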